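# Worst-Case Convergence of Random Scan Gibbs Samplers for One-Way Models with Student Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson and Jones (2015) proved geometric ergodicity of random scan Gibbs samplers for two one-way models with Student random effects, under conditions that do not involve the degrees of freedom of the effects. We ask what rate can be guaranteed with $K$ groups when the hyperparameters are fixed and the data lie in a fixed, sufficiently long interval about the prior mean. For normal errors with a common known variance, the worst-case relaxation time has exact order $\sqrt K$ for Cauchy effects and is $e^{\Theta(K)}$ for every other Student law. The exponential lower bound also holds with Student errors, and it can occur with Cauchy effects if the known variances are unequal. The Cauchy case rests on an extension of Copas's unimodality theorem: the Cauchy location-scale log-likelihood remains geodesically concave, for an explicit metric, after convolution with a fixed normal distribution.

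## 1 Introduction

Consider the hierarchy, for $i=1,\dots,K$,

$$
\begin{gathered}
Y_i\mid\theta_i,\gamma_i\overset{ind}{\sim}\mathrm N(\theta_i,\gamma_i^{-1}),\qquad 
\theta_i\mid\mu,\lambda_\theta,\lambda_i\overset{ind}{\sim}\mathrm N(\mu,\lambda_\theta^{-1}\lambda_i^{-1}),\\
\mu\sim\mathrm N(m_0,s_0^{-1}),\qquad \lambda_\theta\sim\mathrm{Gamma}(a_1,b_1),\qquad \lambda_i\overset{iid}{\sim}\mathrm{Gamma}(a_2,b_2).
\end{gathered}\tag{1}
$$

The random effects are Student with $\nu=2a_2$ degrees of freedom. In *Model I* the $\gamma_i$ are known, and we call the model *balanced* if they all equal some $\gamma_0$. In *Model II* they are iid $\mathrm{Gamma}(a_3,b_3)$, so the errors are Student as well.

The random scan Gibbs sampler (RSGS) has blocks $\xi=(\theta_1,\dots,\theta_K,\mu)$, $\lambda_\theta$, $\lambda=(\lambda_i)$ and, in Model II, $\gamma=(\gamma_i)$. At each step it selects block $j$ with probability $r_j>0$ and redraws it from its full conditional. Write $P$ for its kernel and $F$ for the posterior. Johnson and Jones (2015) showed that if $2a_1+K>2$, and also $a_3>1$ in Model II, then

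$$
\|P^n(x,\cdot)-F\|_{TV}\le M(x)\rho^n \tag{2}
$$

for some finite $M$ and some $\rho<1$. We study how small $\rho$ can be.

For $g\in L^2(F)$, let $\mathcal E_j(g)$ be the expected conditional variance of $g$ given all blocks but the $j$th. The *relaxation time* for data $y$ is

$$
\tau(y)=\sup_g\frac{\mathrm{Var}_F(g)}{\sum_j r_j\mathcal E_j(g)} .
$$

The norm of $P$ on mean-zero functions is $1-1/\tau$, and the supremum of the ratio of the Monte Carlo asymptotic variance to the iid variance is $2\tau-1$. For any reversible chain, (2) forces this norm to be at most $\rho$ (cf. Roberts and Rosenthal, 1997). Indeed, $\langle g,P^{2n}g\rangle=O(\rho^{2n})$ for the dense set of bounded mean-zero $g$ supported where $M$ is bounded. Thus a lower bound on $\tau$ limits every proof of (2).

The drift conditions of Johnson and Jones use the data only through the range of $y_1,\dots,y_K,m_0$. Accordingly, we fix the hyperparameters and selection probabilities and put

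$$
\tau_K(\Delta)=\sup\{\tau(y):|y_i-m_0|\le\Delta\text{ for all }i\}.
$$

Our main result is that in balanced Model I, for every sufficiently large fixed $\Delta$,

$$
\tau_K(\Delta)=\begin{cases}\Theta(\sqrt K)&\text{if }a_2=1/2,\\ e^{\Theta(K)}&\text{if }a_2\ne1/2.\end{cases}\tag{3}
$$

So $a_2$, which is absent from the conditions for (2), decides whether any polynomial guarantee exists. Tails heavier than Cauchy and tails lighter than Cauchy both fail. In our slow examples the sampler misses half of the posterior mass for an exponentially long time.

Geometric ergodicity for heavy-tailed hierarchies has been studied by Papaspiliopoulos and Roberts (2008) and Doss and Hobert (2010). Recently, de la Cruz and Humeniy (2026a,b) established it for related mixed-model samplers with any degrees of freedom. These results are qualitative. Bounds that are stable as $K$ grows are known for normal effects under conditions on the data (Qin and Hobert, 2022), and for exponential-family effects with randomly generated data and warm starts (Ascolani and Zanella, 2024; Ascolani et al., 2024). They do not address arbitrary bounded data in (1).

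The dichotomy (3) comes from the shape of the marginal likelihood. Without observation error, the location-scale likelihood is unimodal, apart from degenerate samples, for $\nu=1$ (Copas, 1975) and for all $\nu\ge1$ (Kent and Tyler, 1991). This fails for $\nu<1$ (Kent et al., 1994). For $\nu=1$ it reflects geodesic concavity in the hyperbolic plane (see Auderset et al., 2005). We show that normal error destroys unimodality for every $\nu>1$ and preserves it for $\nu=1$. In the latter case the marginal density is the Voigt profile, whose likelihood calculus and asymptotic theory are developed by Hansen and Tong (2026). We know of no earlier unimodality theorem for its likelihood.

Section 2 contains the three theorems, and section 3 discusses their scope. Supporting lemmas are proved in the appendices.

## 2 Worst-Case Rates for the Random Scan Gibbs Samplers

Affine changes within blocks do not affect the sampler. We therefore take $m_0=0$, $b_2=1/2$ and, in balanced Model I, $\gamma_0=1$. Positive constants $c,C$ may depend on the hyperparameters, on the $r_j$ and on $\Delta$ once it is fixed, but not on $K$ or $y$. Put $\mathcal E=\sum_j\mathcal E_j$, so that $(\min_j r_j)\mathcal E\le\sum_jr_j\mathcal E_j\le\mathcal E$.

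Let $\sigma=\lambda_\theta^{-1/2}$, $\psi=(\mu,\sigma)$ and $\eta_i=\theta_i-\mu=\sigma T_i$. A priori each $T_i$ is distributed as a variable $T$ with density $c_\nu(1+z^2)^{-(\nu+1)/2}$. Conjugacy gives the following posterior facts.

* Given the precisions, $\mu$ is normal with mean in $[-\Delta,\Delta]$ and variance at most $1/s_0$.
* Given the other blocks, $\lambda_\theta\sim\mathrm{Gamma}(a_1+K/2,\ b_1+\frac12\sum_i\lambda_i\eta_i^2)$.
* Given the other blocks, $\lambda_i(1+T_i^2)\sim\chi^2_{\nu+1}$.
* In balanced Model I, given $\psi$ and $\lambda$, the variable $\eta_i$ is normal with mean between $0$ and $y_i-\mu$ and variance at most $1$.

Let $f_0$ be the error density, standard normal or Student. Put $f_\sigma(x)=Ef_0(x-\sigma T)$ and $\ell(x,\sigma)=\log f_\sigma(x)$. The function $\ell$ is continuous on $\mathbb H=\mathbb R\times[0,\infty)$. Since $f_\sigma$ is symmetric and unimodal,

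$$
f_\sigma(x)\le\min\{f_0(0),\ 1/(2|x|),\ c_\nu/\sigma\}.\tag{4}
$$

The marginal posterior density of $\psi$ is

$$
q(\mu,\sigma)\propto\sigma^{-2a_1-1}\exp\Big\{-\frac{b_1}{\sigma^2}-\frac{s_0\mu^2}{2}+\sum_{i=1}^K\ell(\mu-y_i,\sigma)\Big\}.\tag{5}
$$

### 2.1 An exponential lower bound

**Theorem 1.** *Consider balanced Model I with $a_2\neq1/2$, or Model II with $a_2\ne1/2$ or $a_3<1/2$. There are $\Delta,c>0$ such that, for all large $K$, some data with $\max_i|y_i-m_0|\le\Delta$ and some set $S$ satisfy*

$$F(S)=1/2\qquad\text{and}\qquad\mathcal E(1_S)\le e^{-cK}.$$

*Consequently $\tau(y)\ge e^{cK}/4$. After $n$ steps, the RSGS started from $F(\cdot\mid S)$ is at total variation distance at least $1/2-2ne^{-cK}$ from $F$.*

*Proof.* The consequences follow because $\sum_jr_j\mathcal E_j(1_S)$ is the stationary probability of a step from $S$ to $S^c$.

The normal and gamma Poincaré inequalities state that $\mathrm{Var}\,h(X)\le vE[h'(X)^2]$ for $X\sim\mathrm N(m,v)$, and $\mathrm{Var}\,h(X)\le b^{-1}E[Xh'(X)^2]$ for $X\sim\mathrm{Gamma}(a,b)$. For a bounded smooth function $g$ of $\psi$ they give

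$$
\mathcal E(g)\le E\big[s_0^{-1}g_\mu^2+(4b_1)^{-1}\sigma^4g_\sigma^2\big].
$$

Suppose that $0\le g\le1$, that $g=1_S$ off a closed set $N$, and that $g_\mu$ and $\sigma^2g_\sigma$ are bounded. Then

$$
\mathcal E(1_S)\le2\mathcal E(g)+2\mathcal E(1_S-g)\le CF(N).\tag{6}
$$

To construct $N$ we use the average log-likelihoods

$$
L_\varepsilon(\mu,\sigma)=(1-\varepsilon)\ell(\mu,\sigma)+\tfrac\varepsilon2\{\ell(\mu-\Delta,\sigma)+\ell(\mu+\Delta,\sigma)\}.\tag{7}
$$

*Case 1: the effects or the errors have $\nu'<1$ degrees of freedom.* Place $\lfloor K/2\rfloor$ observations at each of $\pm\Delta$, and any remaining one at $0$. By symmetry, $S=\{\mu>0\}$ has probability $1/2$. By (4), $L_1\le-\log\Delta$ on $N=\{|\mu|\le\Delta/2\}$. On the other hand, $f_1(x)\ge cx^{-1-\nu'}$ for $x\geq1$, so as $\Delta\to\infty$,

$$L_1(\Delta,1)\ge-\tfrac12(1+\nu')\log\Delta-O(1).$$

Fix $\Delta$ so large that $L_1(\Delta,1)>-\log\Delta$. Comparing $N$ with a neighborhood of $(\Delta,1)$ in (5) gives $F(N)\le Ce^{-cK}$. Now apply (6) with $g$ a function of $\mu$ alone.

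*Case 2: $\nu>1$.* Lemma 1 in appendix A provides $\Delta$ and $\varepsilon\in(0,1)$ for which the origin is a strict local maximum of $L_\varepsilon$ on $\mathbb H$ but not a global maximum. Choose $\delta>0$ with $L_\varepsilon(\psi)<L_\varepsilon(0)$ for $0<|\psi|\le2\delta$, and set

$$S=\{|\psi|<\delta\},\qquad N=\{\delta\le|\psi|\le2\delta\}.$$

The origin is the unique global maximum of $L_0=\ell$, and (7) is affine in $\varepsilon$. Hence there is $\beta>0$ such that, for all $\varepsilon'\in[0,\varepsilon]$, we have $L_{\varepsilon'}\le L_{\varepsilon'}(0)-2\beta$ on $N$ and $L_{\varepsilon'}\ge L_{\varepsilon'}(0)-\beta$ on a fixed neighborhood of the origin. This neighborhood has positive prior probability.

Start with all observations at $0$. Move $\lfloor\varepsilon K/2\rfloor$ pairs continuously to $\pm\Delta$, one pair at a time. At each point of this path the log-likelihood is $KL_{\varepsilon'}+O(1)$, uniformly on compact sets, for some $\varepsilon'\in[0,\varepsilon]$. Thus $F(N)\le Ce^{-\beta K}$ along the whole path.

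As $K\to\infty$, we have $F(S)\to1$ at the start of the path, by (4) and the uniqueness of the maximum of $\ell$. At its end $F(S)\to0$, because $\sup_SL_\varepsilon<\sup L_\varepsilon$. Since $F(S)$ is continuous in the data, it equals $1/2$ somewhere on the path. Apply (6) there with $g$ a function of $|\psi|$. □

### 2.2 Cauchy effects and matching upper bounds

We now restrict attention to balanced Model I. Let $k=k(\sigma)$ be the positive root of $k(\sigma+2k)=1$, and equip the $(\mu,\sigma)$-plane with the metric

$$
k^2e^{2k^2}(d\mu^2+d\sigma^2).\tag{8}
$$

Since $(\log k+k^2)'=-k$, the Ricci tensor in these coordinates is $k'I$, and the Riemannian Hessian is

$$
\mathcal HU=\begin{pmatrix}U_{\mu\mu}-kU_\sigma&U_{\mu\sigma}+kU_\mu\\U_{\mu\sigma}+kU_\mu&U_{\sigma\sigma}+kU_\sigma\end{pmatrix}.
$$

The metric is complete on $\mathbb R^2$, because $k\sim1/\sigma$ as $\sigma\to\infty$ and $k\to\infty$ as $\sigma\to-\infty$. So any two points are joined by a geodesic. Along a nonconstant geodesic, $\ddot\sigma=k(\dot\sigma^2-\dot\mu^2)$, so $\sigma$ has no interior minimum. Hence $\mathbb H$ and its interior are geodesically convex.

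**Theorem 2.** *For Cauchy effects and standard normal errors, $\mathcal H\ell$ is negative definite at every point of $\mathbb H$, including $\sigma=0$. Hence, for all data, $\sum_i\ell(\mu-y_i,\sigma)$ is strictly geodesically concave for (8) and has exactly one local maximum in $\mathbb H$.*

*Proof.* The second assertion follows from the first, the invariance of (8) under shifts of $\mu$, and (4). For the first, define

$$
I_n(p,t)=\int_0^\infty w^ne^{-pw-tw^2/2}\,dw,\qquad I_n(p)=I_n(p,1).
$$

With $p=\sigma+ix$, Fourier inversion gives $u:=\operatorname{Re}I_0(p)=\pi f_\sigma(x)>0$. In particular, $\ell$ is smooth up to $\sigma=0$. Lemma 2 in appendix B shows that $I_1$ and $I_2-kI_1$ do not vanish for $\sigma\ge0$.

Identify a tangent vector with $v=v_\sigma+iv_\mu$. Since $I_n'=-I_{n+1}$,

$$
\begin{aligned}
u^2\,\mathcal H\ell(v,v)&=u\operatorname{Re}\{(I_2-kI_1)v^2\}-\{\operatorname{Re}(I_1v)\}^2\\
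&=\tfrac12\operatorname{Re}\big[\{2u(I_2-kI_1)-I_1^2\}v^2\big]-\tfrac12|I_1|^2|v|^2 .
\end{aligned}
$$

This form is negative definite exactly when $|2u(I_2-kI_1)-I_1^2|<|I_1|^2$. On squaring, the condition becomes

$$
\operatorname{Re}\Big\{\frac{I_1^2}{I_2-kI_1}-I_0\Big\}>0.\tag{9}
$$

We prove (9) by running the heat flow from the Cauchy density along a moving line. Set

$$
B=I_1(p,t),\qquad A=I_2(p,t)-I_1(p,t),\qquad W=B^2/A,\qquad H=W-I_0(p,t),
$$

and consider the strip

$$p=1-2t+ix,\qquad x\in\mathbb R,\quad 0\le t\le1/2.$$

For $t>0$ we have $I_n(p,t)=t^{-(n+1)/2}I_n(p/\sqrt t)$. The real part of $p/\sqrt t$ is $\sigma=t^{-1/2}-2t^{1/2}$. It ranges over $[0,\infty)$ and satisfies $k(\sigma)=\sqrt t$. Hence $A$ and $B$ do not vanish, $\operatorname{Re}I_0(p,t)>0$, and (9) is equivalent to

$$h(x,t):=\operatorname{Re}H(1-2t+ix,t)>0\qquad(0<t\le1/2).$$

At $t=0$ we have $B=p^{-2}$, $A=\bar p\,p^{-3}$ and $W=|p|^{-2}=\operatorname{Re}p^{-1}$. So $h$ is smooth on the closed strip and $h(x,0)=0$.

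Each of $A$, $B$ and $I_0$ is annihilated by $\partial_t+\frac12\partial_p^2$. Let primes denote $\partial_p$, and put $Q=B'-BA'/A$. The chain rule gives $H_t+\frac12H''=Q^2/A$. From $I_0'=-B$ and $B'=-A-B$ we also get $H'+W=BQ/A$. Therefore

$$
H_t+\tfrac12H''=\frac{(H'+W)^2}{W},\qquad\text{that is,}\qquad H_t-2H'=-\tfrac12H''+\frac{H'^2}{W}+W.
$$

The real part of $H_t-2H'$ is $h_t$, and that of $-H''$ is $h_{xx}$. Wherever $h_x=0$, the number $H'$ is real, so $\operatorname{Re}(H'^2/W)=|H'/W|^2\operatorname{Re}W$. At such points,

$$
h_t=\tfrac12h_{xx}+m\,(h+\operatorname{Re}I_0),\qquad m=1+|H'/W|^2.\tag{10}
$$

Each derivative in $w$ of $w^ne^{-(1-2t)w-tw^2/2}$ decays exponentially, uniformly in $t\in[0,1/2]$. Integration by parts therefore gives $I_n=n!(ix)^{-n-1}+O(|x|^{-n-2})$ on the strip. As $|x|\to\infty$ it follows, uniformly in $t$, that $h\to0$ and

$$H'/W=2B'/B-A'/A+A/B\to-1.$$

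In particular $\bar m=\sup m$ is finite.

Suppose that $h\le0$ at some point with $t>0$. Then $e^{-\bar mt}h$ attains a nonpositive minimum over the strip at a point with $t>0$. At that point $h_x=0$, $h_{xx}\ge0$ and $h_t\le\bar mh$. But (10) gives $h_t>mh\ge\bar mh$, a contradiction. □

Together with Theorem 1, the next result proves (3).

**Theorem 3.** *Consider balanced Model I with $\Delta$ fixed. For all $K\ge2$:*

*(i) $\tau_K(\Delta)\le e^{CK}$, whatever the value of $a_2$;*

*(ii) if $a_2=1/2$, then $\tau_K(\Delta)\le C\sqrt K$;*

*(iii) if $a_2=1/2$ and $\Delta\ge2\gamma_0^{-1/2}$, then $\tau_K(\Delta)\ge c\sqrt K$.*

*Proof.* Appendix C provides a rectangle $R=[-M_0,M_0]\times(0,M_0]$, independent of $K$ and $y$, with $F(R)\ge1/2$ and the following property. Let $\Omega\supset R$ be a fixed bounded open subset of $\{\sigma>0\}$. If all bounded smooth $h$ on $\{\sigma>0\}$ satisfy

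$$
\inf_a\int_\Omega(h-a)^2q\le\Lambda\int_\Omega(h_\mu^2+\sigma^2h_\sigma^2)\,q,\tag{11}
$$

then

$$
\tau(y)\le C(1+K\Lambda).\tag{12}
$$

(i) Take $\Omega$ to be a rectangle. In the coordinates $(\mu,\log\sigma)$, the prior restricted to $\Omega$ is a product of two log-concave laws on the line. Such laws satisfy a Poincaré inequality (Bobkov, 1999), and hence so does their product. The likelihood lies between $e^{-CK}$ and $1$ on $\Omega$, so (11) holds with $\Lambda\le e^{CK}$.

(ii) We use the Brascamp–Lieb inequality in the following form (Kolesnikov and Milman, 2017, Theorem 1.2). Let $e^{-U}d\mathrm{vol}$ be a smooth probability measure on a compact, connected, oriented Riemannian manifold with smooth convex boundary. If $G=\mathrm{Ric}+\mathcal HU$ is positive definite, then $\mathrm{Var}(h)\le E[G^{-1}(dh,dh)]$ for all $C^1$ functions $h$.

Choose $b>\sup_R(-\ell)$ and let $\Omega=\{\sigma>0,\ -\ell<b\}$, which is bounded by (4). Since $k\sigma<1$,

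$$
\mathcal H(\sigma^{-2})=\operatorname{diag}(2k\sigma^{-3},\,6\sigma^{-4}-2k\sigma^{-3})\succeq\operatorname{diag}(2k\sigma^{-3},\,4\sigma^{-4}).\tag{13}
$$

By Theorem 2, $-\ell+\epsilon\sigma^{-2}$ is then strictly geodesically convex for $\epsilon>0$, and its only critical point is its minimum. For small $\epsilon$, the set $\Omega_\epsilon=\{\sigma>0,\ -\ell+\epsilon\sigma^{-2}\le b\}$ is therefore compact and convex with smooth boundary. These sets increase to $\Omega$ as $\epsilon\downarrow0$.

The posterior corresponds to $U=-\log q+2(\log k+k^2)$. We bound the terms of $G$ on $\Omega$ using (5). By Theorem 2 and compactness of $\overline\Omega\times[-\Delta,\Delta]$, the likelihood contributes at least $cKI$. The term

$$(2a_1+1)\mathcal H\log\sigma=(2a_1+1)\operatorname{diag}(-k/\sigma,\ k/\sigma-\sigma^{-2})$$

is absorbed by half of $b_1\mathcal H(\sigma^{-2})$, up to a bounded remainder, by (13). All other terms are bounded. So for large $K$,

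$$
G\succeq c\operatorname{diag}(K,\ K+\sigma^{-4})\succeq c\sqrt K\operatorname{diag}(1,\ \sigma^{-2}).
$$

Apply the Brascamp–Lieb inequality on $\Omega_\epsilon$ and let $\epsilon\downarrow0$. This gives (11) with $\Lambda=CK^{-1/2}$, and (12) gives the claim. The finitely many remaining $K$ are covered by (i).

(iii) Since $\tau\ge1$, we may assume that $K$ is large. We have

$$\pi\,\partial_\sigma f_\sigma(x)\big|_{\sigma=0}=-\operatorname{Re}I_1(ix)=-1+xe^{-x^2/2}\int_0^xe^{w^2/2}\,dw.$$

This is negative at $x=0$. It is positive at $x=2$, where the integral exceeds $4$. Let $y_*\in(0,2)$ be a zero. Place $\lfloor K/2\rfloor$ observations at each of $\pm y_*$, and any remaining one at $0$. Put

$$L=\tfrac12\{\ell(\mu-y_*,\sigma)+\ell(\mu+y_*,\sigma)\}.$$

On $R$, the log-likelihood differs from $KL$ by a function bounded together with its first two derivatives. Also $\nabla L(0)=0$. By Theorem 2 the origin is the unique maximum of $L$ and is nondegenerate. Hence, on $R$,

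$$c|\psi|^2\le L(0)-L(\psi)\le C|\psi|^2,\qquad |\nabla L(\psi)|\le C|\psi|.$$

Let $\delta=K^{-1/4}$ and $D=\{|\mu|\le a\delta,\ \delta/a\le\sigma\le a\delta\}$. Divide the right side of (5) by $e^{KL(0)}$. The result is at least $e^{-C\sqrt K}$ on $[0,\delta]\times[\delta,2\delta]$ and at most $Ce^{-ca^2\sqrt K}$ on $R\setminus D$, with constants independent of $a$. For a large fixed $a$ we get $F(R\setminus D)\to0$, so eventually $F(D)\ge1/3$.

Let $s=\log\sigma$, and let $\tilde q$ be the posterior density of $(\mu,s)$. Within $s$-distance $1$ of $D$,

$$
\partial_s^2\log\tilde q=-4b_1\sigma^{-2}+K(\sigma L_\sigma+\sigma^2L_{\sigma\sigma})+O(1)=O(\delta^{-2}).
$$

Thus $\tilde q(\mu,s+z)\,\tilde q(\mu,s-z)\ge c\,\tilde q(\mu,s)^2$ at points of $D$, for $0\le z\le\delta$. The arithmetic–geometric mean inequality and integration over $z$ show that the conditional density of $s$ given $\mu$ is at most $C/\delta$ on $D$. Hence $F(D\cap\{|s-Es|\le c\delta\})\le1/6$ for small $c$, and so $\mathrm{Var}(s)\ge cK^{-1/2}$.

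Finally, $s\in L^2(F)$ because the likelihood is bounded. The quantity $\mathcal E(s)$ is a quarter of the variance of the logarithm of a gamma variable with shape $a_1+K/2$, so $\mathcal E(s)\le C/K$. Therefore $\tau(y)\ge c\sqrt K$. □

## 3 Discussion

Theorem 1 shows how far the results of Johnson and Jones (2015) can be sharpened. Unless the effects are Cauchy, no choice of drift function can give $1-\rho$ larger than $e^{-\Omega(K)}$ uniformly over data in a sufficiently long fixed interval. Since the theorem bounds $\sum_j\mathcal E_j(1_S)$, the same bottleneck is present for all selection probabilities and for every deterministic scan. In the other direction, Lemma 3.4 of Chlebicka et al. (2023) bounds the norm of any three-block deterministic scan by $\{1-1/(9\tau)\}^{1/2}$. So in the balanced Cauchy case these scans also converge at $L^2$ rate $1-c/\sqrt K$ or better.

Balance cannot be dropped from Theorem 3(ii). Let $\nu=1$, and fix $x_0$ so large that $\ell(x_0,1)>\ell(x_0,0)$. Give a fraction $b^{-1/2}$ of the groups variance $1$ and observation $0$. Give the rest variance $b^2$, with observations split equally between $\pm bx_0$. Up to a constant, the average log-likelihood is

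$$
L=b^{-1/2}\ell(\mu,\sigma)+\tfrac12(1-b^{-1/2})\sum_\pm\ell(\mu/b\pm x_0,\ \sigma/b).
$$

At the origin, $L_\mu=0$ and $L_{\mu\mu}<0$. Also $L_\sigma=-\sqrt{2/\pi}\,b^{-1/2}+O(1/b)$ there, which is negative for large $b$. Meanwhile $L(0,b)-L(0,0)\to\ell(x_0,1)-\ell(x_0,0)>0$ as $b\to\infty$. For a large fixed $b$ the origin is thus a strict local maximum that is not global. The argument of Case 2 in Theorem 1, with the variances held fixed, then gives an exponential relaxation time. Two distinct known variances suffice.

Our constants depend on $\Delta$, and we make no claim about upper bounds when $\Delta$ grows with $K$. For Model II we prove only lower bounds, and the half-line $a_2=1/2$, $a_3\ge1/2$ remains open. The proof of Theorem 2 uses the heat equation and does not apply to Student errors.

## A A Local Maximum for the Proof of Theorem 1

**Lemma 1.** *Let $\nu>1$, with normal or Student errors. For some $\Delta>0$ and $\varepsilon\in(0,1)$, the origin is a strict local maximum of $L_\varepsilon$ on $\mathbb H$ but not a global maximum.*

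*Proof.* Write

$$
\langle\phi\rangle=(1-\varepsilon)\frac{\phi(0)}{f_0(0)}+\varepsilon\frac{\phi(\Delta)}{f_0(\Delta)},\qquad J(\sigma)=L_\varepsilon(0,\sigma)-L_\varepsilon(0,0).
$$

The function $L_\varepsilon$ is even in $\mu$, and $\partial_\mu^2L_\varepsilon$ is continuous on $\mathbb H$ with $\partial_\mu^2L_\varepsilon(0)\le\langle f_0''\rangle$. It therefore suffices to arrange that

(a) $\langle f_0''\rangle<0$;

(b) $J(\sigma)<0$ for all small $\sigma>0$;

(c) $J(\sigma)>0$ for some $\sigma$.

Put $D_z(x)=f_0(x+z)+f_0(x-z)-2f_0(x)$, so that $f_\sigma-f_0=\frac12ED_{\sigma T}$.

*Suppose $\nu\ge2$.* Let $v(\sigma)=E\min(\sigma^2T^2,1)$. We have $|D_z-f_0''\min(z^2,1)|\le C\min(z^4,1)$, and $E\min(\sigma^4T^4,1)=o(v(\sigma))$ as $\sigma\to0$. For $\nu>2$ the latter holds because $ET^2<\infty$. For $\nu=2$ the two expectations have orders $\sigma^2$ and $\sigma^2\log(1/\sigma)$. Hence

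$$J(\sigma)=\tfrac12v(\sigma)\{\langle f_0''\rangle+o(1)\},$$

and (a) implies (b).

For normal errors, take $\varepsilon=1/(2\Delta^2)$. Then $\langle f_0''\rangle=\varepsilon\Delta^2-1=-1/2$. For fixed $\sigma>0$ we have $\log f_\sigma(\Delta)=O(\log\Delta)$, so as $\Delta\to\infty$,

$$J(\sigma)\to\log\{f_\sigma(0)/f_0(0)\}+1/4.$$

The limit is positive when $\sigma$ is small, which gives (c) for large $\Delta$.

For Student errors, fix $\varepsilon\in(1/(1+2a_3),1)$. Since $f_0''(0)<0$ and $f_0''(\Delta)/f_0(\Delta)\to0$, (a) holds for large $\Delta$. Both $f_\Delta(0)$ and $f_\Delta(\Delta)$ have order $1/\Delta$, so

$$J(\Delta)=\{\varepsilon(1+2a_3)-1\}\log\Delta+O(1).$$

This gives (c) for large $\Delta$.

*Suppose $1<\nu<2$.* Let $\Phi(x)=c_\nu\int_0^\infty D_z(x)z^{-\nu-1}dz$. Then

$$
f_\sigma-f_0-\sigma^\nu\Phi=-c_\nu\int_0^\infty D_{\sigma w}\,\{w^{-\nu-1}-(1+w^2)^{-(\nu+1)/2}\}\,dw.
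$$

The term in braces is positive and integrable against $w^2$. Since $|D_z|\le Cz^2$, dominated convergence shows that the right side is $-\kappa\sigma^2f_0''+o(\sigma^2)$ for some $\kappa>0$. Because $\nu>1$, we have $\sigma^{2\nu}=o(\sigma^2)$, and taking logarithms gives

$$
J(\sigma)=\langle\Phi\rangle\sigma^\nu-\kappa\langle f_0''\rangle\sigma^2+o(\sigma^2).\tag{14}
$$

Clearly $\Phi(0)<0$. For large $x$, convexity of $f_0$ on $[x/2,\infty)$ gives $D_z(x)\ge0$ when $z\le x/2$. When $z>x/2$, use $D_z(x)\ge f_0(x-z)-2f_0(x)$. This yields

$$\Phi(x)\ge x^{-1-\nu}\{c-Cxf_0(x)\}.$$

Since $xf_0(x)\to0$ and $f_0''(x)=O(x^{-3})$, we conclude that $\Phi(x)>0$ for large $x$ and that $f_0''(x)/\Phi(x)\to0$.

For large $\Delta$, choose $\varepsilon\in(0,1)$ with $\langle\Phi\rangle=0$. Then

$$
\langle f_0''\rangle=\frac{1-\varepsilon}{f_0(0)}\Big\{f_0''(0)+|\Phi(0)|\frac{f_0''(\Delta)}{\Phi(\Delta)}\Big\}<0.
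$$

So (a) holds, and (14) gives (c). A slight decrease of $\varepsilon$ preserves (a) and (c) and makes $\langle\Phi\rangle<0$. Then (14) gives (b). □

## B Nonvanishing for the Proof of Theorem 2

**Lemma 2.** *If $p=\sigma+ix$ with $\sigma\ge0$, then $I_1(p)\ne0$ and $I_2(p)\ne k(\sigma)I_1(p)$.*

*Proof.* Integration by parts gives $I_1=1-pI_0$ and $I_{n+1}=nI_{n-1}-pI_n$ for $n\ge1$. Hence

$$
\operatorname{Re}(I_2\bar I_1)=u-\sigma(|I_0|^2+|I_1|^2).
$$

This is positive for $\sigma=0$. For $\sigma>0$, let $X=1/(p+iZ)$ with $Z$ standard normal. Then $EX=I_0$, $E[ZX]=-iI_1$ and $u=\sigma E|X|^2$. Positivity now follows from Bessel's inequality, which is strict because $X$ is not affine in $Z$. Thus $I_1\neq0$, and $\omega=I_2/I_1$ has positive real part.

The recurrence gives $\omega'=\omega^2+p\omega-2$, so

$$
\partial_\sigma\operatorname{Im}\omega=(2\operatorname{Re}\omega+\sigma)\operatorname{Im}\omega+x\operatorname{Re}\omega.
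$$

Let $x>0$. If $\operatorname{Im}\omega\ge0$ at some $\sigma$, then $\operatorname{Im}\omega$ is strictly increasing from there on. This is impossible, since $\sigma^{n+1}I_n\to n!$ implies $\omega\to0$ as $\sigma\to\infty$. By conjugation, $\omega$ is not real for any $x\ne0$.

For $x=0$, the Cauchy–Schwarz inequality gives $\omega\ge I_1/I_0=1/(\sigma+\omega)$. So $\omega(\sigma+2\omega)>1$, and hence $\omega>k$. □

## C Variance Inequalities for the Proof of Theorem 3

Here we work in balanced Model I, with any $\nu>0$, with $K\ge2$ and with $|y_i|\le\Delta$.

**Lemma 3.** *For some $M_0$ independent of $K$ and $y$, the rectangle $R$ satisfies $F(R)\ge1/2$, and $Eg^2\le24\,\mathcal E(g)+4E[g^21_R]$ for all $g\in L^2(F)$.*

*Proof.* From any state $X_0$, update $\xi$, $\lambda$ and $\lambda_\theta$ in turn, obtaining $X_1,X_2,X_3$. We use the facts listed in section 2. The first update gives $E\mu^2\le C$ and $E\eta_i^2\le C$. The second gives $E[\lambda_i\eta_i^2]\le(\nu+1)C$. The third gives

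$$E\sigma^2\le(2b_1+CK)/(2a_1+K-2)\le C.$$

So $\Pr(X_3\in R\mid X_0)\ge1/2$ for large $M_0$.

Now let $X_0\sim F$. Then $F(R)\ge1/2$, and

$$
Eg^2\le2E[g(X_0)^21_R(X_3)]\le4E\{g(X_0)-g(X_3)\}^2+4E[g^21_R].
$$

An update of block $j$ changes $g$ by an amount with mean square $2\mathcal E_j(g)$. Hence $E\{g(X_0)-g(X_3)\}^2\le6\mathcal E(g)$. □

**Lemma 4.** *For a fixed bounded set $\Omega$, we have $E[1_\Omega\mathrm{Var}(g\mid\psi)]\le C\mathcal E(g)$.*

*Proof.* Given $\psi$, the pairs $(T_i,\lambda_i)$ are independent, with unnormalized densities

$$
\phi_x(z,l)=l^{(\nu-1)/2}\exp\{-l(1+z^2)/2-(\sigma z-x)^2/2\},\qquad x=y_i-\mu.
$$

Let $\varrho_x$ be the maximal correlation of such a pair. Then

$$1-\varrho_x^2=\inf_h\frac{E\,\mathrm{Var}(h(l)\mid z)}{\mathrm{Var}\,h(l)},\tag{15}$$

and $\varrho_x^2$ is the norm on mean-zero functions of the reversible chain $l\to z\to l'$.

For $x=0$ this chain is $l'=\chi^2_{\nu+1}/\{1+Z^2/(l+\sigma^2)\}$, with $Z$ an independent standard normal. We use a fractional-power drift function, as in de la Cruz and Humeniy (2026a). For $V(l)=l^{-\alpha}$ with $\alpha=\min(\nu/4,1)$,

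$$
E[V(l')\mid l]\le\beta V(l)+b,\qquad\beta=\frac{\Gamma(\frac12+\alpha)\,\Gamma(\frac{\nu+1}2-\alpha)}{\Gamma(\frac12)\,\Gamma(\frac{\nu+1}2)},\qquad b=E[(\chi_{\nu+1}^2)^{-\alpha}].
$$

Strict log-convexity of $\Gamma$ gives $\beta<1$. If $l\ge l_0$ and $\kappa=1+1/l_0$, restriction to the event $|Z|\le1$ shows that the law of $l'$ dominates $\frac12\kappa^{-(\nu+1)/2}$ times the law of $\chi^2_{\nu+1}/\kappa$.

By Theorem 12 of Rosenthal (1995), this drift condition and a minorization on $\{V\le v\}$ with $v>2b/(1-\beta)$ give (2), with a rate $\rho<1$ depending only on the constants involved. None of these depends on $\sigma$. Hence $\varrho_0^2\le\rho$ for all $\sigma$.

For general $x$,

$$
\int\phi_x\,dz=e^{-x^2l/\{2(l+\sigma^2)\}}\int\phi_0\,dz,\qquad\phi_x(z,l)+\phi_x(-z,l)\ge2e^{-x^2/2}\phi_0(z,l).
$$

Moreover, $\mathrm{Var}(h(l)\mid z)$ is even in $z$ and does not depend on $x$. Compute (15) with unnormalized densities. Passing from $0$ to $x$ does not increase the denominator, and it multiplies the numerator by at least $e^{-x^2/2}$. Thus $1-\varrho_x^2\ge e^{-x^2/2}(1-\rho)\ge c$ on $\Omega$.

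The maximal correlation $\varrho$ between two vectors formed from independent pairs is the largest maximal correlation of a pair (Witsenhausen, 1975). On mean-zero functions, the sum of the two conditional expectation operators has norm at most $1+\varrho$. So, for $\psi\in\Omega$,

$$
c\,\mathrm{Var}(g\mid\psi)\le E[\mathrm{Var}(g\mid\psi,\eta)+\mathrm{Var}(g\mid\psi,\lambda)\mid\psi].
$$

The expectation of the right side is at most $\mathcal E_\lambda(g)+\mathcal E_\xi(g)$. □

**Lemma 5.** *Inequality (11) implies (12).*

*Proof.* We use a two-scale argument in the manner of Grunewald et al. (2009). It suffices to consider bounded $g$. In the coordinates $(\mu,\sigma,\eta,\lambda)$, the posterior density depends on $\psi$ only through its product prior and the factor

$$
\exp\Big\{-\tfrac12\sum_i(y_i-\mu-\eta_i)^2\Big\}\cdot\sigma^{-K}\exp\Big\{-\frac1{2\sigma^2}\sum_i\lambda_i\eta_i^2\Big\}.\tag{16}
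$$

Thus $\mu$ and $\sigma$ are independent given $(\eta,\lambda)$. For $g_*=E[g\mid\eta,\lambda]$, the Efron–Stein inequality gives

$$
E(g-g_*)^2\le E\,\mathrm{Var}(g\mid\eta,\lambda,\sigma)+E\,\mathrm{Var}(g\mid\eta,\lambda,\mu)\le\mathcal E_\xi(g)+\mathcal E_{\lambda_\theta}(g).
$$

Put $h(\psi)=E[g_*\mid\psi]$ and $v(\psi)=\mathrm{Var}(g_*\mid\psi)$. The last display and Lemma 4 give $E[1_\Omega v]\le C\mathcal E(g)$.

By (16), the laws of $(\eta,\lambda)$ given $\psi$ form an exponential family with natural parameter $(\mu,\sigma^{-2})$. So $h$ is bounded and smooth, with

$$
h_\mu=-\mathrm{Cov}\Big(g_*,\sum_i\eta_i\,\Big|\,\psi\Big),\qquad\sigma h_\sigma=\mathrm{Cov}\Big(g_*,\sum_i\lambda_iT_i^2\,\Big|\,\psi\Big).
$$

In each sum the terms are conditionally independent. Their second moments are bounded on $\Omega$, by the last two facts listed in section 2. The Cauchy–Schwarz inequality therefore gives $h_\mu^2+\sigma^2h_\sigma^2\le CKv$ on $\Omega$.

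With $a$ the minimizer in (11),

$$
E[1_\Omega(g-a)^2]\le3E(g-g_*)^2+3E[1_\Omega v]+3\int_\Omega(h-a)^2q\le C(1+K\Lambda)\mathcal E(g).
$$

Since $R\subset\Omega$, Lemma 3 applied to $g-a$ yields $\mathrm{Var}(g)\le C(1+K\Lambda)\mathcal E(g)$. □
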